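# Pauses in Dynamic Spectrum Leasing with Linear Prices: At Most One per Pair of Sellers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often competing spectrum sellers stop leasing and later resume. We use the model of Fan, Chen, Jiang, An, Yang, and Xing, with its linear price, bound on the total stock, and open-loop Nash equilibrium, and allow $K$ sellers, all present from the first stage. A pause is a maximal run of idle stages followed by a sale. It is shown that any $b$ sellers together make at most $(K-1)+\cdots+(K-b)$ pauses, so the market has at most $K(K-1)/2$. For every $K$, one market with long leasing periods and small stocks attains all these bounds at once. Every finite nonempty selling pattern with $q$ pauses occurs with $q+1$ sellers, and not with fewer. In the original two-seller model, a seller can sell, stop, and resume during the common leasing period, for suitable stocks and period length, exactly when the deadlines differ by at least four stages. The optimal spectrum reserve in that model is found exactly in time polynomial in the number of stages.

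## I. Introduction

In a cognitive radio network, a licensed operator can earn revenue by leasing idle bandwidth to secondary users. When each lease runs until the end of the operator's leasing period, unsold bandwidth loses value at every stage. A monopolist therefore sells from the first stage, without interruption, until its stock is gone. It is natural to ask whether competing sellers do the same.

The work of Fan et al. [1] introduces dynamic leasing with two sellers whose leasing periods differ. The equilibrium is given in closed form once it is known which seller is active in which stage. This activity pattern is found by searching exponentially many candidates, and the only restriction proved is that the stages with no sale at all come last. Uniqueness is proved when the deadlines differ by at most 12 stages.

The game is also an atomic splittable congestion game on parallel links with player-specific affine costs. For such games, uniqueness follows from the work of Orda, Rom, and Shimkin [2], so the restriction to 12 stages is unnecessary. The work in [2] also shows that supports are nested when the players have identical costs. The work in [3] computes one equilibrium in polynomial time, and [4] extends uniqueness and computation to polymatroids. The work in [5] traces equilibria as demands vary. These results do not describe the supports that different deadlines produce.

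In resource economics, Cournot competition with fixed stocks is studied in [6], and the work in [7] determines which firms are active when costs differ. As in that literature, we treat a stock multiplier as a cost in a one-stage Cournot market. Interrupted use of a deposit is known in optimal extraction with multiple demands [8] or with different factor intensities [9]. These works concern a planner. We know of no earlier sharp count of the interruptions caused by competition in a single market.

This paper gives such a count for the open-loop equilibrium, under the linear price and the stock condition of [1]. The contributions are the following.

1. With $K$ sellers present from the first stage, each pause can be charged to a different pair of sellers, one of whom makes the pause (Theorem 1). The resulting bounds do not depend on the number of stages.
2. There is a market in which the sellers pause $K-1,K-2,\dots,0$ times, so all the bounds are attained together (Theorem 2). We also determine exactly which selling patterns one seller can have (Theorem 3). These constructions use long leasing periods and small stocks.
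3. For two sellers, the smallest deadline difference that permits selling, stopping, and resuming during the common period is four, even when the reserve is chosen optimally (Theorem 4). The optimal reserve, which [1] obtains by exponential search and a polyblock method, can be computed exactly in polynomial time (Theorem 5).

Section II gives the model. Section III proves the upper bounds, and Section IV constructs the extremal markets. Section V treats two sellers, Section VI gives a numerical example, and Section VII concludes.

## II. System Model and Problem Formulation

### A. The Leasing Game

Consider $K$ sellers and stages $t=0,1,2,\dots$, numbered forward in time. Seller $i$ has stock $Q_i>0$ and an integer deadline $T_i\ge1$. Bandwidth that it leases in stage $t<T_i$ is paid for during $T_i-t$ stages. We also allow a closing stage $H\in\{1,2,\dots,\infty\}$, from which no offers are accepted.

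Seller $i$ chooses offers $d_{t,i}\ge0$ for $t<\min(T_i,H)$, with $\sum_t d_{t,i}\le Q_i$. Its other offers are zero. The unit price is $p_t=C_0-C_1D_t$, where $D_t=\sum_i d_{t,i}$. Following [1], we assume $C_0>2C_1\sum_iQ_i$. After a change of units, $C_0=C_1=1$ and

$$\sum_{i=1}^K Q_i<\frac12. \tag{1}$$

We call such data a *market*. Given the other sellers' offers, seller $i$ solves the following problem.

**Problem 1.** Maximize $\sum_t (T_i-t)(1-D_t)\,d_{t,i}$ over the feasible offers of seller $i$.

An equilibrium is a joint solution of these $K$ problems. Thus strategies are open-loop schedules, as in [1].

In [1], both sellers are present in Epoch II, and only seller 1 is present in Epoch III. The stage sets of these epochs are $\mathcal N_{\rm II}$ and $\mathcal N_{\rm III}$. The Epoch II game is our case $K=2$, $T_2=H=|\mathcal N_{\rm II}|$, and $T_1=|\mathcal N_{\rm II}|+|\mathcal N_{\rm III}|$.

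Seller $i$ is *active* in stage $t$ if $d_{t,i}>0$ in equilibrium, and *idle* otherwise. A *pause* is a maximal run of idle stages followed by an active stage. A wait before the first sale counts as a pause. Denote the number of pauses of seller $i$ by

$$\pi_i=\big|\{t\ge1:\ d_{t-1,i}=0<d_{t,i}\}\big|.$$

### B. Equilibrium Conditions

Write $z^+=\max(z,0)$. Given multipliers $\lambda_1,\dots,\lambda_K>0$, define the *cost* of seller $i$ at real time $t$ by

$$c_i(t)=\frac{\lambda_i}{T_i-t}\quad(t<T_i),\qquad c_i(t)=\infty\quad(t\ge T_i).$$

Define prices and offers by

$$p_t+\sum_j\big(p_t-c_j(t)\big)^+=1,\qquad d_{t,i}=\big(p_t-c_i(t)\big)^+. \tag{2}$$

The left side of the first equation is strictly increasing in $p_t$, so the solution is unique. The next lemma collects standard facts.

**Lemma 1.** Every market has exactly one equilibrium. It exhausts all stocks and is given by (2), for $t<H$, with positive multipliers. Conversely, if (2) gives positive totals $Q_i=\sum_{t<H}d_{t,i}$ satisfying (1), then it gives the equilibrium for those stocks.

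*Proof.* The game is concave, so an equilibrium exists [10]. The marginal revenue of seller $i$ in stage $t$ is $(T_i-t)(p_t-d_{t,i})$, which is positive by (1). Hence its stock is exhausted and its multiplier $\lambda_i$ is positive. The KKT conditions are necessary and sufficient. They say that $p_t-d_{t,i}\le c_i(t)$, with equality when $d_{t,i}>0$, which is (2).

With total sales fixed, seller $i$ equivalently routes demand $Q_i$ over its allowed stages at unit cost $1+t+(T_i-t)D_t$. A game in which each player splits a fixed demand over its own subset of parallel links, with strictly increasing player-specific affine costs, has a unique equilibrium ([2]; see also [4, Theorem 4.1]). ∎

Since $D_t\ge d_{t,i}\ge 1-D_t-c_i(t)$, we have

$$D_t\ge\frac{1-c_i(t)}2\qquad\text{for every } i \text{ and every } t<H. \tag{3}$$

For real $t<T_i$, define

$$\Phi_i(t)=1-\frac1{c_i(t)}+\sum_{j\ne i}\left(1-\frac{c_j(t)}{c_i(t)}\right)^+.$$

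Substituting $c_i(t)$ for $p_t$ on the left side of the price equation shows that the offers in (2) satisfy

$$d_{t,i}>0\iff\Phi_i(t)<0. \tag{4}$$

The function $\Phi_i$ is continuous, because term $j$ vanishes before $c_j$ becomes infinite. It is positive near $T_i$, where $c_i>1$.

## III. Number of Pauses in the Nash Equilibrium

**Theorem 1.** In every market, a seller with the earliest deadline makes no pause. For every set $\mathcal B$ of $b$ sellers,

$$\sum_{i\in\mathcal B}\pi_i\ \le\ \big|\{\{i,j\}:\ T_i\ne T_j,\ \{i,j\}\cap\mathcal B\ne\emptyset\}\big|\ \le\ \sum_{r=1}^b(K-r). \tag{5}$$

In particular, $\pi_i\le K-1$ and $\sum_i\pi_i\le K(K-1)/2$.

The proof counts local minima of the functions $\Phi_i$. We say that sellers $i$ and $j$ *cross* at $v$ if $T_i\ne T_j$ and $c_i(v)=c_j(v)<\infty$. A pair crosses at most once, since $\lambda_i(T_j-v)=\lambda_j(T_i-v)$ has at most one solution.

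Set $c_0=1$, $u_0=0$, and $u_j(t)=1/(T_j-t)$ for $j\ge1$. Then $c_j'=c_ju_j$ and $u_j'=u_j^2$ for all $j\ge0$.

**Lemma 2.** If $\Phi_i$ has a local minimum at $v$, then seller $i$ crosses another seller at $v$.

*Proof.* Suppose that there is no such crossing. Then any seller with cost $c_i(v)$ at $v$ has the same cost curve as $i$ and contributes nothing to $\Phi_i$. Let

$$\mathcal A=\{0\}\cup\{j\ge1:c_j(v)<c_i(v)\},\qquad r_j=c_j/c_i.$$

Near $v$ we have $\Phi_i=\sum_{j\in\mathcal A}(1-r_j)$. Since $r_j'=r_j(u_j-u_i)$,

$$\Phi_i'=\sum_{j\in\mathcal A}r_j(u_i-u_j),\qquad 
\Phi_i''-2u_i\Phi_i'=-2\sum_{j\in\mathcal A}r_j(u_i-u_j)^2<0.$$

The inequality is strict because of the term $j=0$. Thus $\Phi_i'(v)=0$ implies $\Phi_i''(v)<0$, and $v$ is not a local minimum. ∎

A crossing creates a convex kink in the functions of both sellers. The next lemma shows that, when only two cost curves meet, at most one of the two kinks is a minimum.

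**Lemma 3.** Let $\mathcal J$ be the set of all sellers whose cost at $v$ equals a given $c<\infty$. Suppose that exactly two deadlines occur in $\mathcal J$, and let $i,j\in\mathcal J$ have $T_i>T_j$. Then $v$ is not a local minimum of both $\Phi_i$ and $\Phi_j$.

*Proof.* We have $u_i<u_j$. Hence $c_i$ is the lowest cost in $\mathcal J$ just after $v$, and $c_j$ is the lowest just before $v$. The members of $\mathcal J$ therefore contribute nothing to $\Phi_i$ just after $v$, or to $\Phi_j$ just before $v$. With $\mathcal A=\{0\}\cup\{k\ge1:c_k(v)<c\}$ and all terms evaluated at $v$,

$$\Phi_i'(v+)=\sum_{k\in\mathcal A}\frac{c_k}{c}(u_i-u_k)<\sum_{k\in\mathcal A}\frac{c_k}{c}(u_j-u_k)=\Phi_j'(v-).$$

Two local minima would require $\Phi_i'(v+)\ge0\ge\Phi_j'(v-)$. ∎

*Proof of Theorem 1.* If $T_i$ is the earliest deadline, then every ratio $c_j/c_i$ is nonincreasing and $1/c_i$ is decreasing. So $\Phi_i$ is increasing, and (4) gives $\pi_i=0$.

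To prove (5), extend the offers to all stages by (2). This cannot reduce the number of pauses.

A pause of seller $i$ is followed by a maximal run of active stages $s,\dots,e$. We have $\Phi_i(s-1)\ge0>\Phi_i(s)$. There is also a point $w\in(e,e+1]$ with $w<T_i$ and $\Phi_i(w)\ge0$: take $w=e+1$ if $e+1<T_i$, and take $w$ close to $T_i$ otherwise. So $\Phi_i$ has a local minimum $v\in(s-1,e+1)$. Choose one, and call $(i,v)$ the *mark* of the pause. These open intervals are disjoint for different runs of one seller, so different pauses have different marks.

Group the marks by the point $(v,c_i(v))$. Fix one such point, and let $\mathcal J$ be the set of sellers whose cost curves pass through it. By Lemma 2, $\mathcal J$ splits into $h\ge2$ classes according to deadline. Arrange the classes in a cycle and choose a representative of each. Charge the mark $(i,v)$ to the pair formed by $i$ and the representative of the next class.

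Suppose that two marks at this point are charged to the same pair. They must be $(i,v)$ and $(j,v)$, with each seller in the class that follows the other's class. This forces $h=2$, contrary to Lemma 3. Marks at different points receive different pairs, because a pair crosses at most once.

Thus the charging is injective, and each pause of $i$ is charged to a pair that contains $i$ and has unequal deadlines. This proves the first inequality in (5). The right side of (5) is the number of all pairs that meet $\mathcal B$. ∎

*Remark:* When all deadlines are equal, nobody pauses, however unequal the stocks are.

## IV. Markets That Attain the Bounds

In this section $H=\infty$. We choose deadlines and multipliers first, and obtain the stocks from Lemma 1.

### A. Markets with Long Leasing Periods

**Lemma 4.** Let $K\ge2$ and $\tau>0$, and let $a_1,\dots,a_{K-1}$ be affine functions with integer slopes. For $i<K$, put

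$$f_i(t)=t(\tau-t)+a_i(t)+\frac12\sum_{j=1}^{K-1}\big(a_i(t)-a_j(t)\big)^+.$$

There are integer deadlines and positive multipliers for which the offers (2) have the following properties.

1. Their total is less than $1/2$, and they vanish in all stages $t>\tau$.
2. Seller $K$ is active in stage 0.
3. In each stage $t<\tau$, seller $i<K$ is active if $f_i(t)<0$ and idle if $f_i(t)>0$.

*Proof.* Write $a_i(t)=\beta_i+\alpha_i(\tau-t)$, where $\alpha_i$ is an integer. For a large integer $M$, set

$$T_i=2M+\alpha_i,\quad\lambda_i=T_i-\tau+\frac{\beta_i}{2M}\quad(i<K),\qquad T_K=M,\quad\lambda_K=M-\tau.$$

For each fixed $t$,

$$c_i(t)=1-\frac{\tau-t}{2M}+\frac{a_i(t)-t(\tau-t)}{4M^2}+O(M^{-3})\quad(i<K),$$

$$c_K(t)=1-\frac{\tau-t}{M}-\frac{t(\tau-t)}{M^2}+O(M^{-3}).$$

For large $M$, all costs exceed 1 in the first stage after $\tau$, and hence in all later stages. In the finitely many earlier stages, $d_{t,i}\le(1-c_i(t))^+=O(1/M)$. This proves property 1.

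In a stage $t<\tau$, seller $K$ has the lowest cost, and that cost is below 1. This gives property 2. It also gives, for $i<K$,

$$c_i\Phi_i=2c_i-c_K-1+\sum_{j=1}^{K-1}(c_i-c_j)^+=\frac{f_i(t)}{2M^2}+O(M^{-3}).$$

Property 3 follows from (4). ∎

### B. Attaining All Bounds Together

**Theorem 2.** For every $K\ge2$, there is a market in which all sellers are active in stage 0 and $\pi_i=K-i$ for $i=1,\dots,K$. Hence both inequalities in (5) are equalities for $\mathcal B=\{1,\dots,b\}$, for every $b$.

*Proof.* Put

$$\sigma_k=(32K)^{k-1},\qquad t_0=4\sigma_{K-1},\qquad\tau=t_0+\sigma_K+1.$$

Use the coordinate $z=t_0-t$, and let $b_i(z)=6\sigma_i^2-8\sigma_iz$ for $i<K$. The functions

$$a_i(t)=b_i(t_0-t)-(t_0-t)^2-t(\tau-t)$$

are affine with integer slopes. For these functions, Lemma 4 has

$$f_i=-z^2+b_i(z)+\frac12\sum_{j=1}^{K-1}\big(b_i(z)-b_j(z)\big)^+.$$

At $z=s\sigma_k$, with $s\in\{2,4\}$ and $k<K$,

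$$b_j>0\ \ (j>k),\qquad b_k=-(8s-6)\sigma_k^2,\qquad-\frac{\sigma_k^2}{K}\le b_j\le0\ \ (j<k). \tag{6}$$

Fix $i<K$. We determine the sign of $f_i$ at four kinds of points, all of which are stages in $[0,\tau)$.

- Let $z=s\sigma_k$ with $i<k<K$, so that $K\ge3$. By (6),
$$f_i=(-s^2+4s-3)\sigma_k^2+\frac32b_i+\frac12\sum_{j<k}(b_i-b_j)^+.$$
The sum of the last two terms lies in $[-\sigma_k^2/2,\sigma_k^2/2]$. Thus $f_i<0$ at $z=4\sigma_k$, and $f_i>0$ at $z=2\sigma_k$.
- At $z=4\sigma_i$, the value $b_i$ is negative and is the smallest of the $b_j$, by (6). Thus $f_i<0$.
- At $z=0$, we have $f_i\ge6\sigma_i^2>0$.
- At $z=-\sigma_K$, every $b_j$ lies in $(0,14\sigma_K^2/(32K)]$. Thus $f_i\le-\sigma_K^2+14\sigma_K^2/32<0$.

In order of increasing time, seller $i$ is therefore alternately active and idle at

$$z=4\sigma_{K-1},\ 2\sigma_{K-1},\ \dots,\ 4\sigma_{i+1},\ 2\sigma_{i+1},\ 4\sigma_i,\ 0,\ -\sigma_K.$$

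For $i=K-1$, only the last three entries are present. The list starts at stage 0, begins and ends with an active stage, and has $K-i$ idle entries. So $\pi_i\ge K-i$.

Every seller has a positive total, so Lemma 1 gives a market with this equilibrium. The lower bounds add up to $K(K-1)/2$. By Theorem 1, all of them are equalities. ∎

*Remark:* This market has more than $(32K)^{K-1}$ stages. We make no claim that so many are needed.

### C. Selling Patterns of One Seller

**Theorem 3.** Let $\mathcal S$ be a finite nonempty set of stages, and let $q$ be the number of stages $t\ge1$ with $t\in\mathcal S$ and $t-1\notin\mathcal S$. The smallest number of sellers in a market where some seller is active exactly on $\mathcal S$ is $q+1$.

*Proof.* By Theorem 1, at least $q+1$ sellers are needed. Put $\tau=\max\mathcal S+1/2$. If $q=0$, take one seller with $T_1=M$ and $\lambda_1=M-\tau$, for large $M$.

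Suppose that $q\ge1$. Let the pauses be $\{s_r,\dots,e_r\}$ for $r=1,\dots,q$, in time order. Put

$$\mu_r=s_r-\tfrac14,\qquad\nu_r=e_r+\tfrac34,\qquad\ell_r(t)=t^2-(t-\mu_r)(t-\nu_r).$$

The affine function $\ell_{r+1}-\ell_r$ has a positive integer slope. It is negative at $\nu_r$ and positive at $\mu_{r+1}$. The zeros of these differences therefore increase with $r$, which gives

$$\ell_1+\sum_{r=2}^q(\ell_r-\ell_{r-1})^+=\max_r\ell_r.$$

Apply Lemma 4 with $K=q+1$ and

$$a_1(t)=\ell_1(t)-\tau t,\qquad a_r=a_1-2(\ell_r-\ell_{r-1})\quad(2\le r\le q).$$

All the slopes are integers, and

$$f_1(t)=-t^2+\max_r\ell_r(t)=\max_r\,(t-\mu_r)(\nu_r-t).$$

This is positive on the prescribed pauses and negative in every other stage. So seller 1 is active exactly on $\mathcal S$. Removing any seller whose offers are all zero leaves (2) valid. Lemma 1 then gives a market with at most $q+1$ sellers. ∎

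## V. Pauses and Total Revenue Maximization with Two Sellers

We return to the setting of [1]. Let $L=|\mathcal N_{\rm II}|$, $m=|\mathcal N_{\rm III}|\ge1$, and $N=L+m$. The stocks at the start of Epoch II are $Q_1,Q_2>0$, with $Q_1+Q_2<1/2$. Seller 1 reserves $x$ for Epoch III and plays the Epoch II game with stock $y=Q_1-x$. Let $U(y)$ be its equilibrium revenue in that game, with $U(0)=0$, and let $V(x)$ be its monopoly revenue in Epoch III.

**Problem 2** (Problem 5 of [1]). Maximize $U(Q_1-x)+V(x)$ over $0\le x\le Q_1$.

In this section we label the stages of Epoch II by $k=L-t$, so that $k$ runs from $L$ down to 1. Write $d_1(k)$, $d_2(k)$, and $D(k)$ for the offers and their sum, and $\lambda,\zeta$ for the multipliers. The costs are $c_1=\lambda/(k+m)$ and $c_2=\zeta/k$. By (4), seller 1 is active at $k$ exactly when

$$\lambda<k+m\quad\text{and}\quad2\lambda<g(k),\qquad\text{where } g(k)=(k+m)\Big(1+\frac\zeta k\Big). \tag{7}$$

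As in [1], the *decomposition* consists of the sets $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3,\mathcal Z_4$ of stages in which both sellers, only seller 1, only seller 2, and neither seller are active, respectively.

### A. Structure of the Equilibrium

**Lemma 5.** In time order, Epoch II consists of five possibly empty blocks, lying in $\mathcal Z_1,\mathcal Z_3,\mathcal Z_1,\mathcal Z_2,\mathcal Z_4$.

*Proof.* By Theorem 1, seller 2 is active on an initial run. On that run $c_2<1$, so the second condition in (7) implies the first. Since $g$ is convex, the idle stages of seller 1 within the run are consecutive. After the run, seller 1 is active exactly while $c_1<1$. ∎

**Lemma 6.** For $0<y\le Q_1$, each decomposition occurs on an interval of values of $y$, on which the offers and multipliers are affine. They are continuous on $(0,Q_1]$. The multipliers are nonincreasing in $y$, while $d_1(k)$ and $D(k)$ are nondecreasing. Apart from finitely many points,

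$$U'(y)\ge\lambda-\max_k\,(k+m)d_1(k). \tag{8}$$

*Proof.* We start from the closed form of [1]. On $\mathcal Z_1$,

$$3d_1=1-2c_1+c_2,\qquad3d_2=1+c_1-2c_2.$$

A seller who is active alone offers $(1-c_i)/2$. For a fixed decomposition, the stock equations are

$$A_{11}\lambda-A_{12}\zeta=B_1-y,\qquad-A_{21}\lambda+A_{22}\zeta=B_2-Q_2.$$

Here $B_1,B_2$ are constants, and

$$A_{21}=\sum_{\mathcal Z_1}\frac1{3(k+m)},\qquad A_{11}=2A_{21}+\sum_{\mathcal Z_2}\frac1{2(k+m)},$$

$$A_{12}=\sum_{\mathcal Z_1}\frac1{3k},\qquad A_{22}=2A_{12}+\sum_{\mathcal Z_3}\frac1{2k}.$$

Both sellers are active somewhere, so $\Delta=A_{11}A_{22}-A_{12}A_{21}>0$. The solution is affine in $y$, with $\lambda'=-A_{22}/\Delta$ and $\zeta'=-A_{21}/\Delta$.

The remaining conditions for the decomposition are linear inequalities in $y$, so they define an interval, as observed in [1, Theorem 4]. The KKT conditions persist at its endpoints in $(0,Q_1]$, and uniqueness then gives continuity. Both multipliers are nonincreasing. By (2), so is every price, and hence $D(k)$ is nondecreasing.

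The offer $d_1(k)$ clearly increases on $\mathcal Z_2$. Let $k\in\mathcal Z_1$, so that $\zeta<k$. If $L\ge2k+1$, then (3) gives $D(2k)+D(2k+1)>1/2$, contrary to (1). Hence $L\le2k$, and

$$A_{21}\le\frac L{L+m}A_{12}\le\frac{k}{k+m}A_{22}.$$

It follows that $3\Delta\,\partial_y d_1(k)=2A_{22}/(k+m)-A_{21}/k>0$.

Finally, in the interior of each interval,

$$U'=\sum_k(k+m)(1-D(k))\,\partial_yd_1(k)-\sum_k(k+m)d_1(k)\,\partial_yD(k).$$

Each of the two families of derivatives is nonnegative and sums to 1. Also, $(k+m)(1-D(k))\ge\lambda$ wherever seller 1 is active. This proves (8). ∎

### B. The Smallest Deadline Difference That Permits an Interruption

**Theorem 4.** If $m\le3$, the active stages of seller 1 in Epoch II are consecutive, for every $L$, all stocks satisfying (1), and every reserve. If $m\ge4$ and $L=m$, there are stocks satisfying (1) for which the unique optimal reserve is zero and seller 1 is active exactly in the first and third stages of Epoch II.

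*Proof.* Suppose that the active stages are not consecutive. Then for some $k$ with $2\le k\le L-1$, seller 1 is idle at $k$ and active at $k-1$. By (7),

$$g(k)\le2\lambda<\min\{g(k-1),\,2(k+m-1)\}.$$

This gives

$$\frac{k-1}m<\frac\zeta k<\frac{k+m-2}{k+m}.$$

Comparing the outer terms yields $k^2-k<m^2-m$, so $k<m$. For $m\le3$, the only possibility is $m=3$ and $k=2$, with $\zeta<6/5$ and $L\ge3$. But then (3) gives $D(2)+D(3)>1/5+3/10=1/2$, contrary to (1).

Now let $L=m\ge4$, and put

$$\delta=\frac2{5m},\qquad\lambda=2m-2-\delta,\qquad\zeta=m-2.$$

Consider the following offers, with all later offers zero.

| $k$ | $m$ | $m-1$ | $m-2$ |
|---|---|---|---|
| $d_1(k)$ | $\frac{\delta}{3m}$ | $0$ | $\frac{\delta}{4(m-1)}$ |
| $d_2(k)$ | $\frac1m-\frac{\delta}{6m}$ | $\frac1{2(m-1)}$ | $0$ |

In its active stages, each seller's marginal revenue equals its multiplier. The marginal revenue of seller 1 is $2m-2-\frac1{2m-2}<\lambda$ at $k=m-1$, and at most $2m-3<\lambda$ for $k\le m-3$. That of seller 2 is below $\zeta$ for $k\le m-2$. Let $Q_1,Q_2$ be the row sums. Then $Q_1+Q_2\le5/12+\delta/8<1/2$, so this is the equilibrium with zero reserve.

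By Lemma 6, for every $y\le Q_1$ the multiplier of seller 1 is at least $2m-2-\delta$, and $(k+m)d_1(k)\le\delta$ for all $k$. Thus (8) gives $U'(y)\ge2m-2-2\delta>m$. The function $U$ is continuous at 0, since $0\le U(y)\le Ny$. As $V(x)\le mx$, every $x>0$ gives $U(Q_1-x)+V(x)<U(Q_1)$. ∎

### C. The Exact Optimal Reserve

**Theorem 5.** Under (1), at most $\lceil\sqrt{2N}\rceil^2$ decompositions occur as $y$ ranges over $(0,Q_1]$. The objective of Problem 2 has $O(N)$ quadratic pieces, and an exact maximizer can be found with $O(N^{5/2})$ arithmetic operations and comparisons.

*Proof.* Suppose that seller $i$ is active at forward time $s$. Then $\lambda_i<T_i-s$, so (3) gives $D_t\ge(s-t)/(2N)$ for $t\le s$. Summing and using (1), we obtain $s(s+1)<2N$. All Epoch II sales therefore take place in the first $W=\lceil\sqrt{2N}\rceil$ stages.

By Lemma 6, the active set of seller 1 only grows with $y$, so it takes at most $W$ values. The active set of seller 2 is an initial run, so it also takes at most $W$ values. Hence at most $W^2$ decompositions occur. Each occupies an interval, on which $U$ is quadratic.

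In Epoch III, the monopolist is active on an initial run. For each of the $m$ possible lengths, its offers are affine in $x$ on an interval. So $V$ has at most $m$ quadratic pieces, which can be listed with $O(m^2)$ operations.

Lemma 5 leaves $O(W^4)$ candidate decompositions. For each candidate in which both sellers are active, solve the two stock equations and intersect the linear inequalities in $y$. Since costs increase with time, only the first stage of the final idle block needs to be checked. Each candidate thus takes $O(W)$ operations, for a total of $O(N^{5/2})$. Finally, sort the $O(N)$ breakpoints of $U(Q_1-x)+V(x)$ and maximize a quadratic on each closed interval between them. ∎

## VI. Numerical Results

We illustrate Theorem 4 with the coefficients $C_0=480$ and $C_1=1$ used in [1]. Take $|\mathcal N_{\rm II}|=|\mathcal N_{\rm III}|=4$, $Q_1=8$, and $Q_2=198$. The stock condition holds because $480>2\cdot206$. This is the case $m=4$ of the construction, so the optimal reserve is zero. Table I gives the exact equilibrium, using the stage index $n=k+m$ of [1].

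**Table I. An equilibrium in which seller 1 stops and resumes.**

| Stage $n$ | 8 | 7 | 6 | 5 |
|---|---|---|---|---|
| Offer of seller 1 | 4 | 0 | 4 | 0 |
| Offer of seller 2 | 118 | 80 | 0 | 0 |
| Price | 358 | 400 | 476 | 480 |
| Marginal revenue of seller 1 | 2832 | 2800 | 2832 | 2400 |
| Marginal revenue of seller 2 | 960 | 960 | 952 | 480 |

The last two rows verify the KKT conditions. As seller 2 runs out of stock, the price rises first by 42 and then by 76. The first rise does not compensate seller 1 for the shorter lease, but the second does. The experiments in [1] use $|\mathcal N_{\rm III}|=2$ and $3$, for which Theorem 4 rules out this behavior.

## VII. Conclusions

We have counted the pauses in the open-loop equilibrium of dynamic spectrum leasing, under a linear price and the stock condition (1). A market has at most one pause for each pair of sellers with different deadlines, and for every number of sellers some market reaches this limit. The number of sellers is the only restriction on which finite selling patterns a single seller can have. For two sellers, the same analysis gives the exact deadline difference at which interruptions in Epoch II begin, and an exact polynomial-time solution of the reserve problem.
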